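# Exact Feasibility on the Stiefel Manifold Costs Half of the Bits in the Worst Case When $n\ge 3p+4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constraint preserving update schemes maintain $X^{\mathsf T}X=I_p$, $X\in\mathbb R^{n\times p}$, only up to rounding errors. We study what it costs to remove these errors when iterates are stored with $b$ bits. For fixed $n\ge3p+4$, every feasible point is within $O(2^{-b/2})$ of a $b$-bit matrix with exactly orthonormal columns, and this order is optimal in both fixed-point and floating-point formats. For a uniformly random point and fixed $n\ge4p+4$, only a fraction $\Theta(p/n)$ of the bits is lost as $b\to\infty$. For $n\ge400p$ and $b\ge C_0\log_2n$, the worst fixed-point error in the Frobenius norm is $\Theta(p^{3/4}2^{-b/2})$ with absolute constants. A randomized algorithm attains this bound in expected polynomial time if also $b\ge C_0p$. These bounds determine the worst-case accuracy of methods with exactly feasible iterates.

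## 1 Introduction

We are concerned with the finite precision behavior of feasible methods for
$$\min_{X\in\mathbb R^{n\times p}}\ \mathcal F(X)\quad\text{s.t.}\quad X^{\mathsf T}X=I_p. \tag{1.1}$$
The feasible set is the Stiefel manifold $\mathcal S_{n,p}$. In eigenvalue and electronic structure calculations, $n$ is usually much larger than $p$.

Jiang and Dai [11] gave a framework of constraint preserving update schemes for (1.1), which includes the scheme of Wen and Yin [19]. They observed that the feasibility error $\Xi_X=X^{\mathsf T}X-I_p$ can grow during a computation. In [11, §4.3] they modified their scheme so that, under their rounding model, this error increases by at most a multiple of the machine precision per iteration.

We ask how far such error control can be improved. Can the stored iterates have no feasibility error at all, and at what loss of accuracy? Define
$$\varepsilon_b(\eta)=\max_{X\in\mathcal S_{n,p}}\ \min\big\{\|Y-X\|_{\mathsf F}:\ Y\in2^{-b}\mathbb Z^{n\times p},\ \|\Xi_Y\|_{\mathsf F}\le\eta\big\},\qquad\varepsilon_b=\varepsilon_b(0).$$
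Let $\operatorname{dist}_b(X)$ denote the inner minimum for $\eta=0$.

Firstly, we show that there is a threshold at the machine precision. Let $n\ge2p$ and let $b$ be large. Entrywise rounding gives $\varepsilon_b(\eta)\le\sqrt{np}\,2^{-b}$ for $\eta=2p2^{-b}$. Once $\eta$ is reduced by a certain absolute factor, $\varepsilon_b(\eta)$ is at least of order $p^{3/4}2^{-b/2}$.

Secondly, we prove our main result: for fixed $n\ge3p+4$,
$$\varepsilon_b=\Theta(2^{-b/2}).$$
Thus zero feasibility error costs half of the bits and no more. To our knowledge, the optimal exponent was previously known only for $p=1$. The same proof shows that for $n\ge4p+4$ a random point loses only a fraction $\Theta(p/n)$ of the bits.

Thirdly, for $n\ge400p$ and large $b$, we give an elementary construction which matches the lower bound in $p$ as well as in $b$.

Finally, we show that $\varepsilon_b$ and $\varepsilon_b^2$ are the worst-case limits on the gradient norm and the objective gap of exactly feasible methods.

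Section 2 reviews earlier work and the tools we use. The four results are given in §3–§6, and §7 concludes. The longer proofs are in the appendices.

*Notation:* Put $N=2^b$, $d=p(p+1)/2$ and $\mathrm e(t)=e^{2\pi it}$. The Euclidean, spectral and nuclear norms are $|\cdot|$, $\|\cdot\|_2$ and $\|\cdot\|_*$. The real and integer symmetric $p$-by-$p$ matrices form $\mathcal S^p$ and $\mathcal S^p(\mathbb Z)$, and $\operatorname{sym}(M)=(M+M^{\mathsf T})/2$. In §4 and Appendices A and B, constants, including those implied by $\lesssim$, depend only on $n$ and $p$ unless stated otherwise. Elsewhere $c$, $C$ and the constants in $O(\cdot)$ are absolute.

## 2 Preliminaries

### 2.1 Overview of existing results

In optimization, feasibility errors are usually kept small rather than removed; see [11] and the landing method of Ablin and Peyré [1]. Rational orthogonal approximations with unrestricted denominators were constructed by Schmutz [16]. Bahrdt and Seybold [2] obtained denominators $O(n/\varepsilon^2)$ for accuracy $\varepsilon$ on the sphere. They also showed that the unit spheres in $\mathbb R^2$ and $\mathbb R^3$ contain only trivial floating-point vectors, so some condition on $n$ is needed.

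For denominators that are powers of a prime $q\equiv1\pmod4$, Ghosh, Gorodnik and Nevo [7] approximate every element of $SO(n)$, $n\ge5$, with denominator $\varepsilon^{-O(n)}$. The closest result to ours is due to Sardari [14]. For $p=1$ and $n\ge5$, it gives $\varepsilon_b\le C(n,\delta)N^{-1/2+\delta}$ for every $\delta>0$, and shows that $1/2$ is optimal. Daemen [4] had treated the direction $(1,\dots,1)$. Sardari [15] also gave a variance formula for general $p$, with sharp consequences for random points when $p=1$.

For $p>1$, the integer equation $M^{\mathsf T}M=K$ has been studied in [5, 9, 13]. These works do not localize the solutions in shrinking neighborhoods.

### 2.2 Two facts on lattices

A sublattice of $\Lambda$ is *primitive* if it is the intersection of $\Lambda$ with a subspace.

**Fact 2.1** ([3, 8]). *Let $\Lambda$ have rank $k$ and successive minima $\lambda_1\le\dots\le\lambda_k$.*

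(i) *$\prod_j\lambda_j\le k^{k/2}\det\Lambda$.*

(ii) *The intersection of $\Lambda$ with the span of independent vectors attaining $\lambda_1,\dots,\lambda_r$ has a basis with $|v_j|\le j\lambda_j$.*

(iii) *Any unit ball contains at most $C(k)\prod_j\max\{1,1/\lambda_j\}$ points of $\Lambda$.*

Let $\omega((x,y),(x',y'))=x^{\mathsf T}y'-y^{\mathsf T}x'$ on $\mathbb R^{2p}$, and put $\mathcal G=Sp(2p,\mathbb R)$ and $\Gamma=Sp(2p,\mathbb Z)$. For $r\le p$, let $\mathcal V_r$ consist of the pairwise $\omega$-orthogonal $r$-tuples that are bases of primitive sublattices of $\mathbb Z^{2p}$.

**Fact 2.2** (mean value formula [17, 18]). *For measurable $f\ge0$,*
$$\int_{\mathcal G/\Gamma}\sum_{V\in\mathcal V_r}f(gV)\,dg=C(p,r)\int f\,d\nu,\qquad d\nu=\prod_{i<j}\delta(\omega(v_i,v_j))\prod_jdv_j,$$
*where $\nu$ is taken on linearly independent tuples.*

This is Weil's unfolding formula. It applies because $\Gamma$ is transitive on $\mathcal V_r$, the group $\mathcal G$ is transitive on the real tuples and preserves $\nu$, and the integer points form a lattice in the stabilizer. That stabilizer is a semidirect product of $Sp(2p-2r,\mathbb R)$ and a unipotent group.

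## 3 Lower bounds

Suppose that $N\ge n$. Round the entries of $NX$ to adjacent integers, independently and without bias, and call the result $NY=NX+E$. Then $\|E\|_{\mathsf F}^2\le np$ and $\mathbb E\|X^{\mathsf T}E\|_{\mathsf F}^2\le p^2/4$. Since $N^2\Xi_Y=2N\operatorname{sym}(X^{\mathsf T}E)+E^{\mathsf T}E$, we obtain
$$\varepsilon_b(2p/N)\le\sqrt{np}/N. \tag{3.1}$$

A slightly smaller tolerance changes the exponent. Part (i) below is the repulsion argument of Wright, as in [14, §2], applied to each column. Part (ii) adds a volume argument to obtain the correct power of $p$.

**Theorem 3.1.** *Let $n\ge2p$ and $b\ge1$.*

(i) *There is $X\in\mathcal S_{n,p}$ such that $\|Y-X\|_{\mathsf F}\ge(\sqrt2-1)\sqrt{p/N}$ for every $Y\in\mathcal S_{n,p}$ whose entries are floating-point numbers with $b$-bit significands and arbitrary exponents. In particular, $\varepsilon_b\ge(\sqrt2-1)\sqrt{p/N}$.*

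(ii) *If $N\ge C\sqrt p$ and $\eta\le cp/N$, then $\varepsilon_b(\eta)\ge cp^{3/4}N^{-1/2}$.*

*Proof.* Let $X_0=[e_1,\dots,e_p]$, and let $Y_1$ be the top $p$-by-$p$ block of $Y$. For any $Y$,
$$(Y-X_0)^{\mathsf T}(Y-X_0)=2I_p-Y_1-Y_1^{\mathsf T}+\Xi_Y. \tag{3.2}$$
Given $0\preceq P\preceq2NI_p$, let $X$ have the row blocks $X_1=I_p-P/(2N)$, $(I_p-X_1^2)^{1/2}$ and $0$. Then $X\in\mathcal S_{n,p}$ and $(X-X_0)^{\mathsf T}(X-X_0)=P/N$.

For (i), take $P=I_p$. The $j$-th column of $X$ is at distance $N^{-1/2}$ from $e_j$. Either $Y_{jj}=1$ or $Y_{jj}\le1-1/N$. By (3.2), the $j$-th column of $Y$ is at distance $0$ or at least $\sqrt{2/N}$ from $e_j$. The triangle inequality gives (i).

For (ii), measure volumes in $\mathcal S^p$ by the Frobenius inner product, and let $B_2,B_*,B_{\mathsf F}$ be the unit balls of the three matrix norms. The cube $\{|P_{ij}|\le1/2\}$ has volume at least one. By Hoeffding's inequality and a $1/4$-net of the sphere, at least two thirds of it lies in $C\sqrt p\,B_2$. The Blaschke–Santaló inequality gives
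$$\operatorname{vol}B_*\le(\operatorname{vol}B_{\mathsf F})^2/\operatorname{vol}B_2\le(C'p^{-3/2})^d.$$
For small $c'$, the points of the cube within nuclear distance $c'p^{3/2}$ of $\mathcal S^p(\mathbb Z)$ therefore fill at most one third of it. Choose a point outside this set with spectral norm at most $C\sqrt p$, and add $\lceil C\sqrt p\rceil I_p$ to obtain $P$.

If $NY$ is integral and $\|\Xi_Y\|_{\mathsf F}\le c'p/(2N)$, then (3.2) yields
$$\frac{c'p^{3/2}}{2N}\le\big\|(Y-X_0)^{\mathsf T}(Y-X_0)-P/N\big\|_*\le2\|X-X_0\|_{\mathsf F}\|Y-X\|_{\mathsf F}+\|Y-X\|_{\mathsf F}^2.$$
Since $\|X-X_0\|_{\mathsf F}^2=\operatorname{tr}P/N=O(p^{3/2}/N)$, (ii) follows. ∎

## 4 Exactly feasible approximation

### 4.1 Main results

**Theorem 4.1.** *If $n\ge3p+4$, then $\varepsilon_b\le C(n,p)\,2^{-b/2}$ for all $b\ge1$.*

**Theorem 4.2.** *Let $n\ge4p+4$ and $0<\delta<1$, and put*
$$\alpha_-=\frac{p+1}{2n-p-1},\qquad\alpha_+=\frac{2p}{n+2p-4}.$$
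*There are $c,C>0$, depending on $n,p,\delta$, such that for each $b\ge1$ a uniformly distributed $X\in\mathcal S_{n,p}$ satisfies*
$$c\,2^{-(1-\alpha_-)b}\le\operatorname{dist}_b(X)\le C\,2^{-(1-\alpha_+)b}$$
*with probability at least $1-\delta$.*

We make three remarks. Firstly, the multiples of $2^{-b}$ in $[-1,1]$ have $b$-bit significands. By Theorem 3.1(i), the order $2^{-b/2}$ is therefore sharp in both formats. Secondly, the proofs work for every positive integer $N$, and hence in every base. Thirdly, $\alpha_+\le4\alpha_-$, so the fraction of bits lost at a random point is determined within a factor of four. For $p=1$, sharper results on random points are in [15].

### 4.2 Proofs by the circle method

For a width $\sigma\ge1$, consider the weighted count and its expected order
$$\mathcal N_\sigma(X)=\sum_{M\in\mathbb Z^{n\times p},\ M^{\mathsf T}M=N^2I_p}e^{-\pi\|M-NX\|_{\mathsf F}^2/\sigma^2},\qquad\mathcal M=\sigma^{np-d}N^{-d}.$$
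Give $\mathbb T=\mathcal S^p/2\mathcal S^p(\mathbb Z)$ its Haar probability measure. By orthogonality of characters, $\mathcal N_\sigma(X)=\int_{\mathbb T}\Theta$, where
$$\Theta(T)=\sum_{M\in\mathbb Z^{n\times p}}e^{-\pi\|M-NX\|_{\mathsf F}^2/\sigma^2}\,\mathrm e\big(\tfrac12\operatorname{tr}T(M^{\mathsf T}M-N^2I_p)\big).$$
Define the major arcs by
$$\mathfrak M(Q,\rho)=\{2S/Q+E:\ S\in\mathcal S^p(\mathbb Z),\ \|E\|_{\mathsf F}\le\rho\}\subset\mathbb T.$$
The next two lemmas are proved in Appendices A and B.

**Lemma 4.3.** *For each $R\ge1$ there is a positive multiple $Q$ of $8$ such that the following holds for $A\ge1$ and $N\ge N_0(n,p,R,A)$. The implied constants do not depend on $R$ or $A$.*

(i) *If $n\ge3p+4$ and $\sigma^2=AN$, then for every $X\in\mathcal S_{n,p}$,*
$$\int_{\mathbb T}|\Theta|\lesssim\mathcal M,\qquad\int_{\mathbb T\setminus\mathfrak M(Q,Q/\sigma^2)}|\Theta|\lesssim R^{-1/3}\mathcal M.$$

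(ii) *If $n\ge4p+4$, $\sigma=AN^{\alpha_+}$ and $X$ is uniform, then*
$$\mathbb E\int_{\mathbb T}|\Theta|\lesssim\mathcal M,\qquad\mathbb E\int_{\mathbb T\setminus\mathfrak M(Q,Q/(N\sigma))}|\Theta|\lesssim(R^{-1}+A^{-3})\mathcal M.$$

**Lemma 4.4.** *Let $n\ge3p+4$ and fix a positive multiple $Q$ of $8$. Let $N\to\infty$ with $\sigma/N\to0$, $N\le\sigma^n$ and $1/(N\sigma)\le\rho\le\min\{Q/\sigma^2,1/(2QN)\}$. Then, uniformly in $X$,*
$$\operatorname{Re}\int_{\mathfrak M(Q,\rho)}\Theta\ge(c_1-o(1))\mathcal M,$$
*where $c_1>0$ does not depend on $Q$.*

*Proof of Theorem 4.1.* Bounded values of $N$ are covered by enlarging the constant. Choose $R$ so that the second integral in Lemma 4.3(i) is at most $c_1\mathcal M/3$, and take $A=2Q^2$. Lemma 4.4 applies with $\rho=Q/\sigma^2$, so $\mathcal N_\sigma\ge c_1\mathcal M/2$ for large $N$. Lemma 4.3(i), with $4A$ in place of $A$, gives $\mathcal N_{2\sigma}\lesssim\mathcal M$. Comparing the two sums term by term,
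$$\mathcal N_\sigma(X)\le\exp\Big(-\frac{3\pi N^2\operatorname{dist}_b(X)^2}{4\sigma^2}\Big)\,\mathcal N_{2\sigma}(X). \tag{4.1}$$
Hence $\operatorname{dist}_b(X)\lesssim\sigma/N\lesssim N^{-1/2}$. ∎

*Proof of Theorem 4.2.* Take $R$ and $A$ large in terms of $\delta$. Apply Lemma 4.3(ii), Markov's inequality, and Lemma 4.4 with $\rho=Q/(N\sigma)$. For large $N$, with probability at least $1-\delta/2$, we have $\mathcal N_\sigma\ge c_1\mathcal M/2$ and $\mathcal N_{2\sigma}\lesssim\mathcal M/\delta$. The upper bound follows from (4.1).

For the lower bound, note that $\mathcal S_{n,p}$ has dimension $np-d$. With $\sigma=\sqrt N$, each integer solution contributes $\gtrsim(\sigma/N)^{np-d}$ to $\mathbb E\mathcal N_\sigma$. By Lemma 4.3(i), the number of solutions is therefore $\lesssim N^{np-2d}$. Thus
$$\mathbb P(\operatorname{dist}_b(X)\le\varepsilon)\lesssim N^{np-2d}\varepsilon^{np-d}.$$
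It remains to observe that $(np-2d)/(np-d)=1-\alpha_-$. ∎

## 5 A rounding algorithm with the optimal dependence on $p$

For taller matrices there is a direct construction. We round a slightly shrunken copy of $NX$, and then add an orthogonal correction which supplies the missing Gram matrix. Throughout this section, $n\ge400p$ and $N\ge n^{C_0}$, where $C_0$ is a large absolute constant. The following lemmas are proved in Appendix C.

**Lemma 5.1.** *Let $M_0\in\mathbb Z^{n\times p}$ have columns of norm at most $N$. There are $V_1,\dots,V_{2p}\in\mathbb Z^{n\times8}$ with $M_0^{\mathsf T}V_i=0$, $V_i^{\mathsf T}V_j=0$ for $i\ne j$, and*
$$V_i^{\mathsf T}V_i=\operatorname{Diag}(a_iI_4,a_i'I_4),\qquad\gcd(a_i,a_i')=2,\qquad0<a_i,a_i'\le N^{1/4}.$$
*If $b\ge C_0p$, they can be found in expected polynomial time.*

**Lemma 5.2.** *Let $K\ge N$, and let $S\in2\mathcal S^p(\mathbb Z)$ satisfy $\|S-2KI_p\|_2\le K/2$. Given the $V_i$, one can find in expected polynomial time $W_i\in\mathbb Z^{8\times p}$ such that $H=\sum_iV_iW_i$ satisfies $H^{\mathsf T}H=S$.*

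**Algorithm 5.1** (Exactly feasible rounding)

- **Step 0.** Given $X\in\mathcal S_{n,p}$, set $\zeta=\lceil C\sqrt p\rceil$ and $K=\zeta N$, with $C$ a large constant.
- **Step 1.** Round the entries of $(N-\zeta)X$ to adjacent even integers, independently and without bias, to obtain $M_0$.
- **Step 2.** Set $S=N^2I_p-M_0^{\mathsf T}M_0$. If $\|S-2KI_p\|_2>K/2$, go to Step 1.
- **Step 3.** Compute $H$ by Lemmas 5.1 and 5.2, and return $Y=(M_0+H)/N$.

**Theorem 5.3.** *Let $n\ge400p$ and $b\ge C_0\log_2n$. Algorithm 5.1 returns $Y\in\mathcal S_{n,p}\cap2^{-b}\mathbb Z^{n\times p}$ with $\|Y-X\|_2=O(p^{1/4}2^{-b/2})$. Consequently,*
$$\varepsilon_b(\eta)=\Theta(p^{3/4}2^{-b/2})\quad\text{for all }0\le\eta\le cp2^{-b}.$$
*If also $b\ge C_0p$, the expected running time is polynomial in $n$ and $b$.*

*Proof.* The matrix $E=M_0-(N-\zeta)X$ has independent centered entries in $[-2,2]$. For unit vectors $u,w$, the coefficients of $u^{\mathsf T}X^{\mathsf T}Ew$, as a linear form in $E$, have squares summing to one. Hoeffding's inequality and a $1/4$-net give $\|X^{\mathsf T}E\|_2\le\zeta/8$ with probability at least $1/2$. In that event,
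$$\|S-2KI_p\|_2\le\zeta^2+2N\|X^{\mathsf T}E\|_2+4np\le K/2.$$
So Step 2 succeeds after at most two trials on average. Then $S\succ0$, so the columns of $M_0$ have norm at most $N$ and both lemmas apply.

Since $M_0^{\mathsf T}H=0$, we have $N^2Y^{\mathsf T}Y=M_0^{\mathsf T}M_0+S=N^2I_p$. Moreover,
$$N\|Y-X\|_2\le\zeta+2\sqrt{np}+\sqrt{3K}=O(p^{1/4}\sqrt N).$$
Knowing $X$ to $2b$ bits is enough for these estimates. Theorem 3.1(ii) gives the matching lower bound. ∎

## 6 Consequences for feasible methods

Let $G$ be the Euclidean gradient of $\mathcal F$ at $X$, and put $D(X)=G-X\operatorname{sym}(X^{\mathsf T}G)$. With this direction, the update scheme of [11] is
$$Y(\tau;X)=(2X+\tau W)J^{-1}-X,\qquad W=-(I_n-XX^{\mathsf T})D,\qquad J=I_p+\tfrac{\tau^2}4W^{\mathsf T}W+\tfrac\tau2X^{\mathsf T}D.$$
Consider the method which evaluates $Y(\tau;X_k)$ exactly and stores as $X_{k+1}$ a point of $\mathcal S_{n,p}\cap2^{-b}\mathbb Z^{n\times p}$ within distance $\varepsilon$ of it. One can take $\varepsilon=\varepsilon_b$. Under the assumptions of Theorem 5.3, Algorithm 5.1 gives $\varepsilon=O(\varepsilon_b)$. Let $\mathcal F^*$ be the optimal value of (1.1).

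**Proposition 6.1.** (i) *Suppose that on the convex hull of $\mathcal S_{n,p}$ the gradient is $L$-Lipschitz and $\|G\|_2\le L$. Then some point of $\mathcal S_{n,p}\cap2^{-b}\mathbb Z^{n\times p}$ has $\mathcal F-\mathcal F^*\le L\varepsilon_b^2$. For $\tau=c/L$ and any $\gamma\ge4\varepsilon/\tau$, the method started at a feasible $X_0$ reaches $\|D\|_{\mathsf F}\le\gamma$ within $4(\mathcal F(X_0)-\mathcal F^*)/(\tau\gamma^2)$ iterations.*

(ii) *There is a linear $\mathcal F$ with $L=1$ for which every point of $\mathcal S_{n,p}\cap2^{-b}\mathbb Z^{n\times p}$ has $\mathcal F-\mathcal F^*\ge\varepsilon_b^2/2$. Those with $\mathcal F-\mathcal F^*\le1/2$ also have $\|D\|_{\mathsf F}\ge\varepsilon_b/2$.*

*Proof.* For feasible $X$ and $Z$, we have $2\operatorname{sym}(X^{\mathsf T}(Z-X))=-(Z-X)^{\mathsf T}(Z-X)$. Hence
$$\mathcal F(Z)\le\mathcal F(X)+\langle D,Z-X\rangle+L\|Z-X\|_{\mathsf F}^2. \tag{6.1}$$
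Taking $X$ to be a minimizer proves the first claim.

Since $\|D\|_2\le2L$, the Neumann series for $J^{-1}$ gives $\|Y(\tau;X)-X+\tau D\|_{\mathsf F}=O(\tau^2L\|D\|_{\mathsf F})$. For small $c$ this is at most $\tau\|D\|_{\mathsf F}/4$. While $\|D\|_{\mathsf F}>\gamma$, we therefore have $\|X_{k+1}-X_k+\tau D\|_{\mathsf F}\le\tau\|D\|_{\mathsf F}/2$. By (6.1) with $c\le1/9$, the objective decreases by at least $\tau\gamma^2/4$ in each such iteration. This proves (i).

For (ii), let $X$ attain $\varepsilon_b$ and set $\mathcal F(Y)=-\langle X,Y\rangle$. For feasible $Y$ and $\Delta=Y-X$,
$$\mathcal F(Y)-\mathcal F^*=\tfrac12\|\Delta\|_{\mathsf F}^2,\qquad\|D(Y)\|_{\mathsf F}^2=p-\|\operatorname{sym}(Y^{\mathsf T}X)\|_{\mathsf F}^2=\|\Delta\|_{\mathsf F}^2-\tfrac14\|\Delta^{\mathsf T}\Delta\|_{\mathsf F}^2.$$
Both bounds follow. ∎

## 7 Conclusion

For fixed $n\ge3p+4$, the feasibility error of stored iterates can be reduced to zero. In the worst case this limits the accuracy of the point and of the gradient to order $2^{-b/2}$, while an objective gap of order $2^{-b}$ remains attainable.

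The results are asymptotic. We have not estimated the constants in §4, and $C_0$ is too large for Theorem 5.3 to cover double precision. We do not claim that the threshold $3p+4$ is optimal: for $p=1$, [14] reaches $n=5$ with an arbitrarily small loss in the exponent. The best threshold, and the exact exponent for random points when $p>1$, remain open.

## Appendix A. Proof of Lemma 4.3

We bound $\Theta$ through the short vectors of a symplectic lattice, as is usual for theta sums [12]. We then average by Margulis's thickening argument [6]. The additional ingredient is the factor $\psi_j$ below, which retains the position of $X$ and is needed to reach the scale $\sigma\asymp\sqrt N$.

### A.1 A pointwise bound

For $h,z\in\mathbb Z^p$, put $\beta=Th+z$ and $v=(h/\sigma,\sigma\beta)$. These vectors form a lattice $\Lambda_T$, which is the image of $\mathbb Z^{2p}$ under a symplectic matrix. In particular, $\Lambda_T$ is isometric to its dual, and $\omega$ is integral on it.

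Its successive minima satisfy $\lambda_1\ge1/\sigma$. Let $r$ of them be less than one. Lattice vectors shorter than one are pairwise $\omega$-orthogonal, so $r\le p$.

For $j\le r$, define $\ell_j\in\{2^i/\sigma:i\ge0\}$ by $\ell_j\le\lambda_j<2\ell_j$. For $r<j\le p$, put $\ell_j=1$. This partitions $\mathbb T$ into sets $\mathbb T_\ell$. Write
$$\mu_j=\sigma\ell_j,\qquad k_j=p-j+1,\qquad w_\ell=\sigma^{np/2}\prod_{j=1}^p\ell_j^{\,2k_j-n/2}.$$
For fixed $\ell$, let $\mathcal V(T;C)$ be the set of tuples $((h_j,z_j))_{j\le r}\in\mathcal V_r$ with $|v_j|\le C\ell_j$ for all $j$. If $r=0$, it consists of the empty tuple.

**Lemma A.1.** *There are $c,C_1>0$ such that, with $\psi_j(\beta)=\exp(-c\operatorname{dist}(2NX\beta,\mathbb Z^n)^2/\ell_j^2)$, we have on $\mathbb T_\ell$*
$$|\Theta(T)|\lesssim\sigma^{np/2}\prod_{j\le r}\ell_j^{\,r+1-2j-n/2}\sum_{\mathcal V(T;C_1)}\ \prod_{j\le r}\psi_j(\beta_j). \tag{A.1}$$

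*Proof.* We have $|\Theta|=\prod_\xi|\theta_\xi|$, where $\xi$ runs over the rows of $NX$ and
$$\theta_\xi=\sum_{m\in\mathbb Z^p}e^{-\pi|m-\xi|^2/\sigma^2}\mathrm e(m^{\mathsf T}Tm/2).$$
Expand $|\theta_\xi|^2$ over pairs $(m+h,m)$ and apply Poisson summation in $m$. With $w=(0,\xi/\sigma)$, this gives
$$|\theta_\xi|^2=(\sigma/\sqrt2)^p\sum_{v\in\Lambda_T}(-1)^{h^{\mathsf T}z}e^{-\pi|v|^2/2}\,\mathrm e(v^{\mathsf T}w).$$
The sign is constant on each coset of $2\Lambda_T$. Poisson summation on these cosets, followed by Fact 2.1(iii), yields
$$|\theta_\xi|^2\lesssim\sigma^p\sum_{u\in\Lambda_T^*}e^{-\pi|u-2w|^2/2}\lesssim\sigma^pe^{-\pi\operatorname{dist}(2w,\Lambda_T^*)^2/4}\prod_{j\le r}\ell_j^{-1}.$$
For every nonzero $v\in\Lambda_T$ we have $\operatorname{dist}(2w,\Lambda_T^*)\ge\operatorname{dist}(2\xi^{\mathsf T}\beta,\mathbb Z)/|v|$. Multiply over the rows, and take the geometric mean over $v=v_1,\dots,v_r$. For each tuple in $\mathcal V(T;C_1)$, we obtain
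$$|\Theta(T)|\lesssim\sigma^{np/2}\prod_{j\le r}\ell_j^{-n/2}\psi_j(\beta_j).$$

Fact 2.1(ii) supplies one tuple. For large $C_1$, replacing each $v_j$ by $v_j+\sum_{i<j}a_{ij}v_i$, with integers $0\le a_{ij}\le\ell_j/\ell_i$, keeps it in $\mathcal V(T;C_1)$. This produces at least $\prod_{i<j\le r}\ell_j/\ell_i=\prod_{j\le r}\ell_j^{2j-r-1}$ tuples. Averaging over them gives (A.1). ∎

Let $H$, $Z$ and $B$ be the matrices with columns $h_j$, $z_j$ and $\beta_j$. For large $\sigma$,
$$\sigma>\mu_p^p\quad\Longrightarrow\quad r=p\ \text{ and }\ \det H\ne0\ \text{ on }\mathcal V(T;2C_1). \tag{A.2}$$
Indeed, $\ell_p<1$ gives $r=p$. If $H$ were singular, Cramer's rule would give a nonzero integer vector $a$ with $Ha=0$ and $|a|\lesssim\mu_p^{p-1}$. Then $\sum_ja_jv_j=(0,\sigma Za)$ is nonzero, so its length is at least $\sigma$. But its length is $\lesssim\mu_p^p/\sigma<1$, a contradiction.

Take $Q=\lceil C_2R^{p+1}\rceil!$ with $C_2$ large. If $\mu_p<R$ and $N$ is large, then (A.2) gives
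$$T=-ZH^{-1}+BH^{-1},\qquad|\det H|\lesssim R^p,\qquad\|H^{-1}\|_2\lesssim R^{p-1}. \tag{A.3}$$
By $\omega$-orthogonality, $ZH^{-1}$ is symmetric, so it lies in $(2/Q)\mathcal S^p(\mathbb Z)$. Since $\|B\|_{\mathsf F}\lesssim R/\sigma^2$,
$$\mu_p<R\quad\Longrightarrow\quad\mathbb T_\ell\subset\mathfrak M(Q,Q/\sigma^2). \tag{A.4}$$

### A.2 Two averaging lemmas

Fix a small compact neighborhood $\Omega$ of $(I_p,0)$ in $GL_p(\mathbb R)\times\mathcal S^p$. For $(U,F)\in\Omega$, put
$$x_j=U(h_j+F\beta_j)/\mu_j,\qquad y_j=\sigma U^{-\mathsf T}\beta_j/\ell_j.$$
These vectors are bounded on $\mathcal V(T;2C_1)$.

Apply QR factorization with column pivoting either to $[x_1,\dots,x_r]$ or to $[y_1,\dots,y_r]$. Let $\varpi$ be the pivot order and $t_1\ge\dots\ge t_r\ge0$ the diagonal. Thus $t_j$ is the distance from column $\varpi(j)$ to the span of the earlier pivot columns. Every entry in row $j$ of the triangular factor has modulus at most $t_j$.

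**Lemma A.2.** *For either choice and every measurable $\phi\ge0$,*
$$\int_\Omega\int_{\mathbb T}\sum_{\mathcal V(T;2C_1)}\phi(\varpi,t)\lesssim\prod_{j\le r}\ell_j^{\,2p-r+1}\sum_\varpi\int_{[0,C]^r}\phi(\varpi,t)\prod_{j\le r}t_j^{k_j-1}\,dt.$$

*Proof.* The triple $(U,F,T)$ gives coordinates on an open subset of $\mathcal G$ through
$$g=\begin{bmatrix}U&0\\0&U^{-\mathsf T}\end{bmatrix}\begin{bmatrix}I&F\\0&I\end{bmatrix}\begin{bmatrix}I&0\\T&I\end{bmatrix}.$$
The symplectic matrix $\operatorname{Diag}(I/\sigma,\sigma I)\,g$ maps $(h_j,z_j)$ to $\ell_j(x_j,y_j)$. As $T$ runs over a fundamental cube, $g$ stays in a fixed compact set. On this set the coordinate measure is comparable to Haar measure, and the projection to $\mathcal G/\Gamma$ has bounded multiplicity.

We may therefore enlarge the integral to $\mathcal G/\Gamma$ and use Fact 2.2 and the invariance of $\nu$. Rescaling the $j$-th vector by $\ell_j$ contributes $\ell_j^{2p-r+1}$. It remains to integrate $\phi$ against $\nu$ over bounded tuples $((x_j,y_j))$.

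By symmetry, assume that the $x_j$ are factorized and that $\varpi$ is the identity. They are independent $\nu$-almost everywhere. The equations $x_i^{\mathsf T}y_j=x_j^{\mathsf T}y_i$, $i<j$, determine the component of $y_j$ in $\operatorname{span}(x_1,\dots,x_{j-1})$, with Jacobian $\prod_{i<j}t_i$. Integrating out the $y_j$ thus gives a density $\lesssim\prod_it_i^{-(r-i)}$.

In QR coordinates, Lebesgue measure on the $x_j$ has density proportional to $\prod_jt_j^{p-j}$. The off-diagonal entries range over a volume $\lesssim\prod_it_i^{r-i}$, which cancels the previous density. ∎

Note that the prefactors in (A.1) and Lemma A.2 multiply to $w_\ell$.

**Lemma A.3.** *Let $0<\ell\le1$, and let $x$ be uniform on a $k$-dimensional ball or round sphere of radius $\rho$, placed anywhere in $\mathbb R^n$. Then*
$$\mathbb E\exp(-c\operatorname{dist}(x,\mathbb Z^n)^2/\ell^2)\lesssim\min\{1,\ell+\ell/\rho\}^k.$$

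*Proof.* The set meets $\lesssim(1+\rho)^k$ unit cubes centered at integer points. Its intersection with any ball of radius $s$ has $k$-volume $\lesssim s^k$. Each cube therefore contributes $\lesssim\ell^k$ to the integral, while the total volume is of order $\rho^k$. ∎

### A.3 Proof of part (i)

Integrate the right side of (A.1) over all of $\mathbb T$. The integral is unchanged if $T$ is replaced by $T+E/\sigma^2$, so we may average over the unit Frobenius ball of matrices $E\in\mathcal S^p$. This shift changes $|v_j|$ by a factor of at most two, and it adds $2XEh_j/A$ to $2NX\beta_j$. It therefore suffices to sum over $\mathcal V(T;2C_1)$ the quantity
$$P=\mathbb E_E\prod_{j\le r}\psi_j(\beta_j+Eh_j/\sigma^2).$$

Fix $(U,F)\in\Omega$ and factorize the $x_j$. Since $|F\beta_j|\lesssim\ell_j$ and $A\ge1$, we may replace $Eh_j$ by $Eh_j'$, where $h_j'=h_j+F\beta_j=\mu_jU^{-1}x_j$. This costs a constant factor and halves $c$.

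Choose an orthonormal basis $u_1,\dots,u_p$ with $h'_{\varpi(j)}\in\operatorname{span}(u_1,\dots,u_j)$ and $|u_j^{\mathsf T}h'_{\varpi(j)}|\gtrsim t_j$. The law of $E$ is bounded by a constant times the law under which the vectors $E_j=(u_i^{\mathsf T}Eu_j)_{i\ge j}\in\mathbb R^{k_j}$ are independent and uniform in unit balls.

The vector $2XEh'_{\varpi(j)}/A$ depends only on $E_1,\dots,E_j$. Given $E_1,\dots,E_{j-1}$, it is uniform on a $k_j$-dimensional ball of radius $\gtrsim t_j/A$, because $X$ is an isometry. Apply Lemma A.3 for $j=r,\dots,1$. Using $t_j\lesssim1$ and $\ell_j\ge1/\sigma$, we get
$$P\lesssim\prod_{j\le r}\min\Big\{1,\frac{A\ell_{\varpi(j)}}{t_j}\Big\}^{k_j}\lesssim A^d\prod_{j\le r}\Big(\frac{\ell_{\varpi(j)}}{t_j+1/\sigma}\Big)^{k_j}.$$

Here $1/\sigma$ may be replaced by $\mu_p^{-p}$. This is clear if $\sigma\le\mu_p^p$. Otherwise (A.2) gives $|\det[h_j/\mu_j]|\ge\mu_p^{-p}>1/\sigma$. The perturbations $F\beta_j/\mu_j$ have size $\lesssim\sigma^{-2}$, so $\prod_jt_j\gtrsim\mu_p^{-p}$. Hence each $t_j\gtrsim\mu_p^{-p}$.

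Since $\ell_1\le\dots\le\ell_p\le1$, the rearrangement inequality gives $\prod_{j\le r}\ell_{\varpi(j)}^{k_j}\le\prod_{j\le p}\ell_j^{\,j}$. Now average over $\Omega$ and apply Lemma A.2. Each $t_j$-integral is $\lesssim\log(2\mu_p)$. As $\mathcal M=A^d\sigma^{np-3d}$, we obtain
$$\int_{\mathbb T_\ell}|\Theta|\lesssim A^dw_\ell\log^p(2\mu_p)\prod_{j=1}^p\ell_j^{\,j}=\mathcal M\log^p(2\mu_p)\prod_{j=1}^p\mu_j^{\,2p+2-j-n/2}.$$

The exponents decrease in $j$ and have mean $(3p+3-n)/2\le-1/2$. The numbers $\log\mu_j$ are nonnegative and nondecreasing. By Chebyshev's sum inequality, the last product is at most $\prod_j\mu_j^{-1/2}$.

Each $\mu_j$ is a power of two or equals $\sigma$. The sum over all $\ell$ is therefore $\lesssim\mathcal M$, and the sum over $\mu_p\ge R$ is $\lesssim R^{-1/3}\mathcal M$. Together with (A.4), this proves (i). ∎

### A.4 Proof of part (ii)

Put $\kappa=\sigma/N\le1$ and factorize the $y_j$. Choose an orthonormal basis $(u_j)$ adapted to $\beta_{\varpi(1)},\dots,\beta_{\varpi(r)}$ as above. Given $Xu_1,\dots,Xu_{j-1}$, the vector $2NX\beta_{\varpi(j)}$ is uniform on an $(n-j)$-dimensional sphere of radius $\gtrsim\ell_{\varpi(j)}t_j/\kappa$. By Lemma A.3,
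$$\mathbb E\prod_{j\le r}\psi_j(\beta_j)\lesssim\prod_{j\le r}\Big(\ell_{\varpi(j)}^{\,n-p}+\min\{1,\kappa/t_j\}^{n-p}\Big).$$
Since $n-p>k_j$, Lemmas A.1 and A.2 give
$$\mathbb E\int_{\mathbb T_\ell}|\Theta|\lesssim w_\ell\sum_\varpi\prod_{j\le r}\big(\ell_{\varpi(j)}^{\,n-p}+\kappa^{k_j}\big)\lesssim w_\ell\sum_{s=0}^r\kappa^{s(s+1)/2}\prod_{j>s}\ell_j^{\,n-p}. \tag{A.5}$$

In the $s$-th term, the total exponent of $\ell_j$ is at most $-2$ for $j\le s$ and positive for $j>s$. Its sum over $\ell$ is therefore $\lesssim\mathcal M_s$, where
$$\mathcal M_s=\sigma^{np/2}\kappa^{s(s+1)/2}\prod_{j\le s}\sigma^{n/2-2k_j}.$$
We have $\mathcal M_p=\mathcal M$ and $\mathcal M_s/\mathcal M_{s-1}=\sigma^{e_s}N^{-s}$, with $e_s=n/2-2p-2+3s$. Since $n\ge4p+4$, we have $e_s\ge3$ and $e_s/s\ge e_p/p=1/\alpha_+$. Thus $\mathcal M_s/\mathcal M_{s-1}\ge A^3$. This proves the first bound, and shows that the terms with $s<p$ contribute $\lesssim A^{-3}\mathcal M$.

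The term $s=p$ in (A.5) is at most $\mathcal M\prod_j\mu_j^{-2}$. Its sum over $\mu_p\ge R$ is $\lesssim\mathcal M/R$.

Finally, let $\mu_p<R$. If some tuple has $\sigma|\beta_j|/\ell_j\le R\kappa$ for all $j$, then (A.3) gives $\|BH^{-1}\|_{\mathsf F}\lesssim R^{p+1}/(N\sigma)$, so $T\in\mathfrak M(Q,Q/(N\sigma))$. Outside this set, every tuple therefore has $t_1\gtrsim R\kappa$. This restriction reduces the $t_1$-integral in the term $s=p$ from order $\kappa^p$ to $\lesssim\kappa^p/R$. The second bound follows. ∎

## Appendix B. Proof of Lemma 4.4

Write $T=2S/Q+E$ and $M=NX+\Delta$, and put $\Sigma=I_p-i\sigma^2E$. The summand of $\Theta$ is a $Q$-periodic function of $M$ times
$$f_E(\Delta)=\exp(-\pi\sigma^{-2}\operatorname{tr}\Delta\Sigma\Delta^{\mathsf T})\,\mathrm e(\langle NXE,\Delta\rangle).$$
Split $M$ into classes modulo $Q$ and apply Poisson summation. Since $\operatorname{Re}\Sigma^{-1}\succeq I_p/(1+Q^2)$,
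$$|\widehat f_E(\Phi)|\le\sigma^{np}\exp\big(-\pi\sigma^2\|\Phi-NXE\|_{\mathsf F}^2/(1+Q^2)\big),\qquad\Phi\in Q^{-1}\mathbb Z^{n\times p}.$$
We have $\|NXE\|_{\mathsf F}\le1/(2Q)$. The nonzero frequencies thus contribute an amount exponentially small in $\sigma^2$, which is $o(\mathcal M)$.

The arcs are disjoint. Summing over $S$ modulo $Q$ gives
$$\int_{\mathfrak M(Q,\rho)}\Theta=\mathfrak S\int_{\|E\|_{\mathsf F}\le\rho}\widehat f_E(0)\,dE+o(\mathcal M),$$
where, for $M$ uniform modulo $Q$,
$$Q^d\ge\mathfrak S\ge Q^d\,\mathbb P(M^{\mathsf T}M\equiv N^2I_p\bmod Q). \tag{B.1}$$
Substituting $E=E'/(N\sigma)$, the last integral becomes
$$\mathcal M\int_{\|E'\|_{\mathsf F}\le N\sigma\rho}\det(\Sigma)^{-n/2}\exp(-\pi\operatorname{tr}E'\Sigma^{-1}E')\,dE',\qquad\Sigma=I_p-i(\sigma/N)E'.$$
The integrand is dominated by $\exp(-\pi\|E'\|_{\mathsf F}^2/(1+Q^2))$ and tends to $\exp(-\pi\|E'\|_{\mathsf F}^2)$. The domain contains the unit ball. Hence the real part is at least $(c-o(1))\mathcal M$, with $c$ independent of $Q$.

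It remains to bound the density on the right of (B.1) from below, uniformly in $Q$ and $N$. By the Chinese remainder theorem it is a product over prime powers $q^k$.

*Odd primes.* Choose the columns of $M$ modulo $q$ in turn. Suppose that the first $j-1$ are independent, with span $\mathcal U$. The next one lies in $\mathcal U^\perp$ with probability $q^{1-j}$.

On $\mathcal U^\perp$ the quadratic form has rank at least $n-2j+2\ge7$. By the Gauss sum estimate, it takes the value $N^2$ with probability at least $q^{-1}-q^{-7/2}$. At most a fraction $q^{-7}$ of $\mathcal U^\perp$ lies in $\mathcal U$. Solutions of full rank are smooth, so each has $q^{(k-1)(np-d)}$ lifts modulo $q^k$ by Hensel's lemma. The factor at $q$ is thus at least $(1-q^{-5/2}-q^{-6})^p$. The product of these numbers over all odd primes is positive.

*The prime two.* Multiplication by an integer quaternion of norm $N^2-1$ gives a $4$-by-$4$ integer matrix with Gram matrix $(N^2-1)I_4$. Since $n-p\ge4\lceil p/4\rceil$, there is an $(n-p)$-by-$p$ integer matrix with Gram matrix $(N^2-1)I_p$.

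Take the last $n-p$ rows of $M$ congruent to this matrix modulo $8$. Write the top block as $I_p+8L+4U$, with $L$ strictly lower triangular and arbitrary, and $U$ upper triangular. The equation becomes
$$U+U^{\mathsf T}=2K-4(U^{\mathsf T}U+2L^{\mathsf T}U+2U^{\mathsf T}L),$$
where $K$ is integral, symmetric and independent of $U$. This is a fixed point equation for a $2$-adic contraction, so it has a solution. Hence there are at least $2^{(k-3)(np-d)}$ solutions modulo $2^k$, and the factor at two is at least $8^{-(np-d)}$. ∎

## Appendix C. Proofs of Lemmas 5.1 and 5.2

### C.1 Proof of Lemma 5.1

We use only the first $m=400p$ coordinates, viewed as $100p$ quaternions. For $z\in\mathbb Z^m$, put $[z]=[z,\mathbf iz,\mathbf jz,\mathbf kz]$. Then $[z]^{\mathsf T}[z]=|z|^2I_4$, and $[z]^{\mathsf T}z'=0$ implies $[z]^{\mathsf T}[z']=0$. We construct $V_i=[[z_i],[z_i']]$ by choosing $4p$ vectors in turn, each of norm at most $N^{1/8}$.

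At each stage, let $\Lambda$ consist of the integer vectors orthogonal to $[z]$ for every truncated column $z$ of $M_0$ and every vector $z$ already chosen. There are at most $20p$ equations, so $\Lambda$ has rank at least $380p$. By Hadamard's inequality, $\det\Lambda\le N^{4p}N^{16p/8}=N^{6p}$.

Put $t=200p+1$. All minima are at least one, so Fact 2.1(i) gives $\lambda_t^{180p}\le m^{m/2}N^{6p}$. By Fact 2.1(ii), $\Lambda$ contains a primitive sublattice of $\mathbb Z^m$ with a basis $u_1,\dots,u_t$ of lengths at most $\Upsilon=m^3N^{1/30}$. For the first vector of a pair, take $z=u_1$ and $a=|z|^2\le\Upsilon^2$.

For the second vector, form the new lattice and its basis. Modulo any prime, the $u_j$ span a subspace of dimension greater than $m/2$, on which the inner product cannot vanish. The coefficients of the form $f(x)=|\sum_jx_ju_j|^2$ therefore have greatest common divisor $g\in\{1,2\}$.

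Choose $x$ uniformly from $\{1,\dots,a\}^t$. Modulo a prime $q\mid a$, the form $f/g$ is nonzero. Its value is nonzero with probability at least $1-2/q$ for odd $q$, and at least $1/4$ for $q=2$. These events are independent. If $a$ has $k$ odd prime factors, then $f(x)/g$ is coprime to $a$ with probability at least
$$\frac14\prod_{i=3}^{k+2}\Big(1-\frac2i\Big)=\frac1{2(k+1)(k+2)}.$$
For such $x$, put $z'=\sum_jx_ju_j$ and $a'=|z'|^2$. Then $\gcd(a,a')$ divides $2$, and $a'\le m^2\Upsilon^6$. If the gcd is one, multiply both vectors by $1+\mathbf i$, which doubles $a$ and $a'$. In either case $a,a'\le2m^{20}N^{1/5}\le N^{1/4}$.

To obtain polynomial time, use the first $t$ vectors of an LLL-reduced basis [10]. They span a primitive sublattice and have lengths at most $2^{m/2}\lambda_t$. The extra factor $2^{O(p)}$ is absorbed when $b\ge C_0p$. ∎

### C.2 Proof of Lemma 5.2

Each row $w^{\mathsf T}$ of $W_i$ contributes $a_iww^{\mathsf T}$ or $a_i'ww^{\mathsf T}$ to $H^{\mathsf T}H$, and four rows of each kind are available. We use two of the $V_i$ to eliminate one row and column of $S$. The remaining matrix will stay even, with spectrum in $[K,3K]$.

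Write the current matrix as $\begin{bmatrix}s&t^{\mathsf T}\\t&S'\end{bmatrix}$. Let $(a,a')$ and $(\tilde a,\tilde a')$ be two unused pairs, and put
$$\alpha=\Big\lfloor\sqrt{(s-10K^{3/4})/a}\Big\rfloor,\qquad\beta=\lceil K^{1/4}\rceil.$$
Then $a\alpha^2=s-O(K^{3/4})$.

Divide $t$ entrywise by $a\alpha$, and divide the remainder by $a\beta$. The last remainder is even, so it equals $az+a'z'$ with integer vectors satisfying $0\le z_j'<a$. This gives
$$t=a\alpha x+a\beta y+az+a'z',$$
where $t-a\alpha x=O(K^{5/8})$ and $y,z,z'=O(K^{1/4})$ entrywise.

Use the rows $(\alpha,x^{\mathsf T})$, $(\beta,y^{\mathsf T})$ and $(1,z^{\mathsf T})$ with weight $a$, and the row $(1,z'^{\mathsf T})$ with weight $a'$. They produce exactly the off-diagonal part $t$.

The remaining diagonal entry $s-a\alpha^2-a\beta^2-a-a'$ is even and at least $4K^{3/4}\ge\tilde a\tilde a'$. It therefore equals $\tilde au+\tilde a'u'$ with integers $u,u'\ge0$. Write $u$ and $u'$ as sums of four squares, which takes expected polynomial time [20]. This gives eight rows supported on the first coordinate and completes the elimination.

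The remaining matrix is
$$S'-a(xx^{\mathsf T}+yy^{\mathsf T}+zz^{\mathsf T})-a'z'z'^{\mathsf T}=S'-tt^{\mathsf T}/s+O(K^{3/4})\quad\text{entrywise},$$
and its entries are even. The spectrum of a Schur complement lies between the extreme eigenvalues of the original positive definite matrix. Over $p$ steps, the interval $[3K/2,5K/2]$ thus widens by $O(p^2K^{3/4})\le K/2$ at each end, as required. ∎
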